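# Monotone Polynomials for Monotone DNF Need Degree $\tilde{\Theta}(n^{1/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klivans and Servedio showed that every polynomial-size DNF over $n$ variables is the sign of a polynomial of degree $\tilde O(n^{1/3})$. We ask whether the polynomial can be monotone when the DNF is. We show that the degree must then rise to $\tilde\Theta(n^{1/2})$, and that for read-once DNF the worst case is exactly $\Theta(\sqrt{n/\log\log n})$. The lower bound extends to arbitrary features: a linear space containing a monotone sign representation of every monotone read-once DNF has dimension $2^{\Omega(\sqrt{n/\log\log n})}$. We also give a monotone quadratic threshold function whose monotone representations all have degree $\Omega(n)$.

## 1 Introduction

### 1.1 Polynomial Threshold Functions for DNF

A real function $p$ on $\{0,1\}^n$ *represents* a Boolean function $f$ if $p(x)\ge0$ exactly when $f(x)=1$. The *threshold degree* of $f$ is the least degree of a polynomial representing it. A class of threshold degree $d$ can be learned in time $n^{O(d)}$ by linear programming.

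For polynomial-size DNF this quantity is well understood. The learning algorithms of Bshouty [3] and of Tarui and Tsukiji [17] imply an upper bound of $\tilde O(n^{1/2})$. Klivans and Servedio [8] lowered it to $\tilde O(n^{1/3})$, matching a lower bound of Minsky and Papert [11] for a monotone read-once DNF. Razborov and Sherstov [12] later showed that other features do no better than monomials: a linear space representing all polynomial-size DNF has dimension $2^{\Omega(n^{1/3})}$.

### 1.2 Monotone Representations

Call $p$ *monotone* if $p(x)\le p(x')$ whenever $x\le x'$ in $\{0,1\}^n$. Its coefficients may have either sign. This is the natural requirement when $p$ serves as a score: gaining a favorable attribute should never lower it. The *monotone threshold degree* of a monotone function $f$ is the least degree of a monotone polynomial representing $f$. In degree 1 the requirement costs nothing, since a monotone halfspace can be written with nonnegative weights.

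The cost of respecting monotonicity has been studied for constant-depth circuits [1], majority circuits [5], neural networks [10] and univariate approximation [9]. We know of no earlier study for threshold degree, and of no lower bounds beyond those which hold without monotonicity.

### 1.3 A New Question: Is the Exponent 1/3 Attainable Monotonically?

The construction of [8] handles narrow terms with Chebyshev polynomials and wide terms with a decision tree of low rank. For read-once formulas each method has a monotone version. In particular, the Minsky–Papert formula has monotone threshold degree $O(n^{1/3})$.

We show that the two methods cannot be combined monotonically. A wide term forces a low-degree polynomial to be very small at certain inputs. A monotone polynomial must then evaluate somewhat narrower terms very accurately, and this forces it to be smaller still. The effect compounds through logarithmically many widths until the polynomial vanishes.

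Using Markov's inequality repeatedly to force a wide range of values goes back to Beigel [2]. Sherstov [16] obtained threshold degree lower bounds from formulas whose parts have different shapes. The new step here uses monotonicity to pass smallness from one part to the next.

### 1.4 Our Results

We first note that the Chebyshev part of [8] survives.

**Theorem 1** *Every monotone $s$-term DNF with terms of size at most $t$ has monotone threshold degree $O(\sqrt{t\log(2st)})$.*

For polynomial size this is $O(\sqrt{n\log n})$. Our main result shows that the exponent is optimal, and settles the read-once case up to a constant factor.

**Theorem 2** *The largest monotone threshold degree of a monotone read-once DNF over $n$ variables is $\Theta(\sqrt{n/\log\log n})$.*

Without monotonicity, these formulas are all represented in a single space of dimension $2^{\tilde O(n^{1/3})}$ [8]. With it, no choice of features restores that bound.

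**Theorem 3** *Let $V$ be a linear space of real functions on $\{0,1\}^N$. If every monotone read-once DNF over these variables is represented by a monotone member of $V$, then $\dim V\ge2^{\Omega(\sqrt{N/\log\log N})}$.*

Finally, for general monotone functions the gap is as large as it could be.

**Theorem 4** *There are monotone functions of $n$ variables with threshold degree 2 and monotone threshold degree $\Omega(n)$.*

## 2 Preliminaries

### 2.1 Formulas and Polynomials

A formula is *read-once* if each variable occurs in it at most once. A representation can be made nowhere zero by adding a small constant. The map $p(x)\mapsto-p(\mathbf 1-x)$ then turns monotone representations of a DNF into monotone representations of the dual CNF, and conversely. We therefore prove Theorems 1–3 for monotone CNF.

We write $|z|$ for Hamming weight, $\|P\|$ for the maximum of $|P|$ on the cube, and $P(\lambda)$ for the mean of $P$ under a distribution $\lambda$. Logarithms are base 2. We make no attempt to optimize constants.

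Fix a point $z$, a bit $c$, and disjoint sets of variables $E_1,\dots,E_b$. For $S\subseteq[b]$, let $z^S$ be $z$ with all variables in $\bigcup_{k\in S}E_k$ set to $c$. As a function of the indicator vector of $S$, the value $P(z^S)$ has degree at most $\deg P$. Hence
$$\sum_{S\subseteq[b]}(-1)^{|S|}P(z^S)=0\qquad\text{if }b>\deg P.\tag{1}$$

Suppose a monotone read-once CNF $g$ has more than $D$ clauses, each of size more than $D$. Then for $\deg P\le D$ and either bit $c$,
$$\|P\|\le2^{D+1}\max_{g(z)=c}|P(z)|.\tag{2}$$
This follows from (1) with $b=D+1$. For $c=0$ take the $E_k$ to be clauses, and for $c=1$ take disjoint sets which each meet every clause.

### 2.2 Background

**Fact 5 ([4, 7])** *For $t\ge1$ and $0<\epsilon\le1/2$ there is a univariate polynomial $r$ of degree $O(\sqrt{t\log(1/\epsilon)})$ with $r(0)=1$ and $|r(i)|\le\epsilon$ for $i=1,\dots,t$.*

**Fact 6 (V. A. Markov; see [13])** *If a univariate polynomial $q$ of degree at most $d$ has $|q|\le1$ on $[0,1]$, then $|q^{(b)}(0)|\le(2d^2)^b/b!$ for all $b\ge1$.*

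**Fact 7 (Forster [6])** *Let $U\subset\mathbb R^M$ be a finite set of at least $M$ vectors, any $M$ of which are linearly independent. There is an invertible matrix $A$ such that the unit vectors $v=Au/\|Au\|_2$ satisfy $\mathbf E_{u\in U}[vv^{\mathsf T}]=I/M$.*

## 3 An Optimal Bound for Monotone Read-Once DNF

### 3.1 Monotone Polynomials of Low Degree

**Lemma 8** *For $0<\epsilon\le1/2$ there is a monotone polynomial $R$ on $\{0,1\}^t$ of degree $O(\sqrt{t\log(t/\epsilon)})$ with $R(\mathbf 0)=0$ and $1-\epsilon\le R(z)\le1$ for $z\ne\mathbf 0$.*

**Proof:** Take $r$ from Fact 5 with error $\epsilon/t$, and let $q(y)=\sum_{0\le i<y}r(i)^2$. This is a polynomial in $y$ of degree $2\deg r+1$ which is nondecreasing on $\{0,\dots,t\}$. It has $q(0)=0$, $q(1)=1$ and $q(t)\le1+\epsilon$. Put $R(z)=q(|z|)/q(t)$. ■

**Proof of Theorem 1:** Let $R_i$ be the polynomial of Lemma 8 for clause $i$, with $\epsilon=1/(2s)$. Then $\sum_iR_i-s+\frac12$ is monotone and represents the formula. ■

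**Proof of Theorem 2, upper bound:** Let the clause sizes be $t_1\ge\dots\ge t_s$, and put $t_i=0$ for $i>s$. We have $\sum t_i\le n$, while the sum of $1/(j\log j)$ over $\log n\le j\le n^{1/4}$ is $\Omega(\log\log n)$. So some $j$ in this range satisfies
$$t_j\,j\log j=O(n/\log\log n).$$

Split each of the first $\min(j,s)$ clauses into at most $j^4$ pieces of size at most $2n/j^4$. Average the polynomials of Lemma 8, with $\epsilon=1/2$, over the pieces of a clause. The average is 0 if the clause is false and lies in $[1/(2j^4),1]$ otherwise.

Let $Q$ be the product of these averages, and let $\delta=(2j^4)^{-j}$. Then $Q$ is monotone, vanishes if one of these clauses is false, and lies in $[\delta,1]$ otherwise. Its degree is $O(\sqrt{n\log n}/j)=O(\sqrt{n/\log n})$.

For each remaining clause take $R_i$ from Lemma 8 with $\epsilon=\delta/(2n)$. Since $j\ge\log n$, its degree is $O(\sqrt{t_j\,j\log j})$. The polynomial
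$$Q-\sum_{j<i\le s}(1-R_i)-\delta/2$$
is monotone, represents the formula, and has degree $O(\sqrt{n/\log\log n})$. ■

### 3.2 From Wide Clauses to Narrow Clauses

We need an approximate form of (1) for $b$ below the degree.

**Lemma 9** *Let $P$ have degree at most $d$ on $b$ disjoint groups of $w$ variables each. Choose one variable from each group, uniformly and independently. For $S\subseteq[b]$, let $e_S$ be the point whose ones are the variables chosen from the groups in $S$. Then*
$$\Big|\mathbf E\sum_{S\subseteq[b]}(-1)^{|S|}P(e_S)\Big|\le\Big(\frac{30d^2}{wb^2}\Big)^b\|P\|.$$

**Proof:** Take $P$ multilinear, and substitute $u_k$ for every variable in group $k$. The resulting polynomial $q(u_1,\dots,u_b)$ is bounded by $\|P\|$ on $[0,1]^b$. Its coefficient $\gamma$ on $u_1\cdots u_b$ is $\pm w^b$ times the expectation in the lemma.

Let $\gamma_S$ be the coefficient of $u^b$ in the univariate polynomial $q(u\mathbf 1_S)$. The only monomial of degree $b$ involving all $b$ variables is $u_1\cdots u_b$, so inclusion-exclusion gives $\gamma=\sum_S(-1)^{b-|S|}\gamma_S$. By Fact 6, $|\gamma_S|\le(2d^2)^b\|P\|/(b!)^2$. The lemma follows from $b!\ge(b/e)^b$ and $4e^2<30$. ■

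Fix $d\ge256$. For use in Section 4 we allow a small error in the sign. For $\eta\ge0$, an *$\eta$-representation* of a monotone CNF $G$ is a monotone polynomial $P$ of degree at most $d$ with
$$P\ge0\text{ on }G^{-1}(1),\qquad P\le\eta\text{ on }G^{-1}(0).$$
Call $G$ *$\epsilon$-steep*, where $0<\epsilon<1$, if there is a distribution $\lambda$ on $G^{-1}(1)$ such that
$$P(\lambda)\le\epsilon P(\mathbf 1)+\eta/\epsilon$$
for every $\eta\ge0$ and every $\eta$-representation $P$.

**Lemma 10** *A single clause of size at least $30d^2/\epsilon$ is $\epsilon$-steep.*

**Proof:** Let $\lambda$ be uniform on the points of weight 1. Lemma 9 with $b=1$ gives $P(\lambda)-P(\mathbf 0)\le\epsilon\|P\|$. Since $P(\lambda)\ge0$, we get $-P(\mathbf 0)\le\epsilon\|P\|$. By monotonicity $\|P\|=\max(P(\mathbf 1),-P(\mathbf 0))$, so $\|P\|=P(\mathbf 1)$. Thus $P(\lambda)\le\epsilon P(\mathbf 1)+\eta$. ■

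Let $C_{a,b}$ be the read-once CNF with $b$ clauses, each of size $aw$, where $w=\lceil60d^2/a^2\rceil$. We view its variables $y$ as a matrix whose rows are the clauses. In a conjunction $G(z)\wedge C_{a,b}(y)$ the two sets of variables are always disjoint.

The next lemma is the key use of monotonicity. It says that next to a steep formula, the polynomial can fall only slightly below zero when a clause of $C_{a,b}$ fails.

**Lemma 11** *Let $G$ be $\epsilon$-steep and let $P$ be an $\eta$-representation of $G\wedge C_{a,b}$. Put*
$$B(y)=P(\mathbf 1,y),\qquad T=B(\mathbf 1),\qquad\sigma=\epsilon T+\eta/\epsilon.$$
*Then $|B(y)|\le2^{a+1}\sigma$ whenever $C_{a,b}(y)=0$.*

**Proof:** Let $\lambda$ witness the steepness of $G$, and put $A(y)=P(\lambda,y)$. If $C_{a,b}(y)=1$, then $P(\cdot,y)$ is an $\eta$-representation of $G$, so
$$0\le A(y)\le\epsilon B(y)+\eta/\epsilon\le\sigma.\tag{3}$$
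Since $A$ is monotone, $\|A\|\le\max(\sigma,|A(\mathbf 0)|)$.

Identify the variables within each column, and split the columns into $a$ groups of $w$. Setting any nonempty set of columns to 1 satisfies $C_{a,b}$. Since $30d^2/(wa^2)\le1/2$, Lemma 9 and (3) give
$$|A(\mathbf 0)|\le(2^a-1)\sigma+\|A\|/2.$$
Hence $\|A\|\le2^{a+1}\sigma$. Monotonicity in $z$ now gives $B(y)\ge A(y)\ge-2^{a+1}\sigma$ for every $y$. If $C_{a,b}(y)=0$, we also have $B(y)\le\eta\le\sigma$. ■

**Lemma 12** *Let $a\ge256$ be an integer, $b=\lceil8a/\log a\rceil$ and $a'=\lfloor3a/2\rfloor$. If $G$ is $2^{-6a}$-steep, then $G\wedge C_{a,b}$ is $2^{-6a'}$-steep.*

**Proof:** Keep the notation of Lemma 11, with $\epsilon=2^{-6a}$, and note that $b\le a$. Let $\lambda'$ set one uniformly random variable in each row to 1 and all others to 0. Apply Lemma 9 to $B$ with the rows as groups. The factor in that lemma is
$$\beta=\Big(\frac{30d^2}{awb^2}\Big)^b\le\Big(\frac a{2b^2}\Big)^b\le a^{-b/2}\le2^{-4a}.$$
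Every $e_S$ with $S\ne[b]$ falsifies $C_{a,b}$. By Lemma 11, $|B|\le2^{a+1}\sigma$ at those points and $\|B\|\le T+2^{a+1}\sigma$. Therefore
$$B(\lambda')\le(2^b-1)2^{a+1}\sigma+\beta\|B\|\le\beta T+2^{2a+1}\sigma.$$
The distribution $\lambda'$ is supported on satisfying assignments, so we may average (3) over it:
$$P(\lambda\times\lambda')\le\epsilon(\beta+2^{2a+1}\epsilon)T+(1+2^{2a+1}\epsilon)\frac\eta\epsilon\le2^{-9a}T+2^{6a+1}\eta.$$
This is at most $2^{-6a'}T+2^{6a'}\eta$. ■

### 3.3 The Lower Bound

**Lemma 13** *For every $d\ge256$ there is a monotone read-once CNF $g_d$ on $O(d^2\log\log d)$ variables such that every $\eta$-representation $P$ of $g_d$ has $\|P\|\le2^{14d}\eta$. It has more than $d$ clauses, each of size more than $d$.*

**Proof:** Let $a_1=256$ and $a_{j+1}=\lfloor3a_j/2\rfloor$. Start with a $2^{-6a_1}$-steep clause of size $O(d^2)$ from Lemma 10. Apply Lemma 12 with $a_1,a_2,\dots$ for as long as $a_j\le d$.

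Step $j$ adds $O(a_j/\log a_j)$ clauses of size $\Theta(d^2/a_j)$. This is $O(d^2/\log a_j)=O(d^2/j)$ variables. There are $O(\log d)$ steps, so the total is $O(d^2\log\log d)$. The result is a formula $G$ which is $2^{-6a}$-steep for some integer $a$ with $d<a\le3d/2$.

Let $g_d=G\wedge C_{a,a}$. This adds $a>d$ clauses and $O(d^2)$ variables. Every clause of $g_d$ has size at least $40d$.

Let $P$ be an $\eta$-representation of $g_d$, and use the notation of Lemma 11. Apply (1) to $B$ at the point $\mathbf 0$, setting entire rows to 1. One term of the sum is $\pm T$, and Lemma 11 bounds all the others. So
$$T\le2^{2a+1}(2^{-6a}T+2^{6a}\eta),$$
which gives $T\le2^{8a+2}\eta\le2^{12d+2}\eta$. Since $0\le P\le T$ on $g_d^{-1}(1)$, inequality (2) gives $\|P\|\le2^{d+1}T\le2^{14d}\eta$. ■

**Proof of Theorem 2, lower bound:** A monotone polynomial of degree at most $d$ representing $g_d$ would be a nonzero $0$-representation, contrary to Lemma 13. We can fit $g_d$ into $n$ variables with $d=\Omega(\sqrt{n/\log\log n})$. ■

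## 4 From Polynomials to Arbitrary Features

Razborov and Sherstov [12] combined Forster's theorem with the pattern matrix method [14], and we use the same two tools. The usual argument also rescales the feature vector of each input to unit length. That would destroy monotonicity. We show instead that monotonicity already makes nearly all of these lengths comparable.

Let $D$ be large, let $d=3D$, and let $n$ be the number of variables of $g=g_d$. Put
$$\rho=2^{-200},\qquad K=\rho^{-2}+2,\qquad N=32Kn.$$
For an injection $\pi:[n]\to[N]$ and $x\in\{0,1\}^N$, write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. *Slice $w$* is the set of points of weight $w$.

Given a function $H(\pi,x)$, let $H_w(z)$ be its average over all pairs with $|x|=w$ and $x_\pi=z$. These pairs form one orbit under permutations of $[N]$. In particular, $x$ is uniform on slice $w$ for every $z$.

### 4.1 A Pattern Matrix Lemma

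The following is the argument of [14], adapted to slices.

**Lemma 14** *Let $H(\pi,x)=\langle U_\pi,W_x\rangle$, where all vectors have Euclidean length at most 1. For $N/8\le w\le N/2$ there is a polynomial $Q$ of degree at most $D$ with $\|H_w-Q\|\le\rho^D$.*

**Proof:** By symmetry, a uniform pair with $|x|=w$ and $x_\pi=z$ can be generated as follows.

- Choose random disjoint sets $B_1,\dots,B_n\subset[N]$ of size $K$.
- Outside them, let $x$ be random of weight $w-Kn/2$.
- On each $B_i$, let $x$ be random of weight $K/2$, and let $\pi(i)$ be a random position in $B_i$ with value $z_i$.

It suffices to prove the bound after fixing the first two choices. Draw the positions $\pi(i)\in B_i$ and the balanced strings independently instead. The average we want is then
$$\mathbf E\Big[H(\pi,x)\prod_i\big(1+(-1)^{z_i+x_{\pi(i)}}\big)\Big].$$

By linear programming duality, we must bound the inner product of this function with any $\psi$ which has $\sum_z|\psi(z)|=1$ and is orthogonal to polynomials of degree at most $D$. That inner product is $\mathbf E[H\Psi]$, where
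$$\Psi(\pi,x)=\sum_{|S|>D}c_S\prod_{i\in S}(-1)^{x_{\pi(i)}},\qquad|c_S|\le1.$$

On one block, consider the kernel $(-1)^{x_j}$ as an operator between the $L^2$ spaces of the uniform distributions on positions $j$ and on balanced strings $x$. Its row and column means are zero. Its norm is $(K-1)^{-1/2}\le\rho$, because distinct coordinates of a balanced string have correlation $-1/(K-1)$.

Thus the summands of $\Psi$ have mutually orthogonal row spaces and mutually orthogonal column spaces, and $\Psi$ has operator norm at most $\rho^D$. Applying this to each coordinate of $U$ and $W$, and then Cauchy–Schwarz, gives $|\mathbf E[H\Psi]|\le\rho^D$. ■

### 4.2 The Dimension Bound

**Proof of Theorem 3:** Surplus variables can be fixed, so we may assume that $N$ has the form above. Adjoin the functions $1$ and $|x|$ to $V$, and let $M$ be the resulting dimension. Since $D=\Omega(\sqrt{N/\log\log N})$, it suffices to derive a contradiction from $M\le2^D$. We use throughout that $N$ is polynomial in $D$.

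For each $\pi$, let $p_\pi(x)=\langle u_\pi,\phi(x)\rangle$ be a monotone representation of $g(x_\pi)$, where $\phi(x)\in\mathbb R^M$ lists the values of a basis. Adding small multiples of $1$ and $|x|$ makes $p_\pi$ nowhere zero and strictly monotone. These conditions are open, so we may put the $u_\pi$ in general position.

By Fact 7, after changing the basis and multiplying each $p_\pi$ by a positive constant, the $u_\pi$ are unit vectors and $\alpha(x)=\|\phi(x)\|_2>0$ satisfies
$$|p_\pi(x)|\le\alpha(x),\qquad\mathbf E_\pi[p_\pi(x)^2]=\alpha(x)^2/M.\tag{4}$$

*Step 1: nearly every input receives large scores of both signs.* Let $\tau=2^{-2D}$. Call $x$ *good* if $\max_\pi p_\pi(x)\ge\tau\alpha(x)$ and $\min_\pi p_\pi(x)\le-\tau\alpha(x)$.

Fix $w\in[N/8,N/2]$. Let $X$ be the set of points in slice $w$ which fail the first condition, and let $\xi$ be its density in the slice. Lemma 14 applies, by taking tensor squares, to
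$$H(\pi,x)=\mathbf 1_X(x)\,p_\pi(x)^2/\alpha(x)^2.$$
We have $0\le H_w\le\tau^2\xi$ on $g^{-1}(1)$, while (4) gives $\|H_w\|\ge\xi/M$. Applying (2) to the approximating polynomial yields
$$\xi/M\le2^{D+1}(\tau^2\xi+\rho^D)+\rho^D.$$
Since $2^{D+1}\tau^2\le1/(2M)$, we get $\xi\le2^{2D+3}\rho^D$. The second condition is handled in the same way using $g^{-1}(0)$. So in each of these slices, all but a $\delta=2^{-180D}$ fraction of the points are good.

*Step 2: nearly all lengths are comparable.* Let $x\le y$ be good. A large positive score at $x$ persists at $y$, so $\alpha(y)\ge\tau\alpha(x)$. A large negative score at $y$ persists at $x$, so $\alpha(x)\ge\tau\alpha(y)$.

Draw $x$ from slice $w\in[N/8,N/4]$ and, independently, $x'$ from slice $N/8$. The point $x\vee x'$ has weight in $[N/8,N/2]$ and is uniform given its weight. With probability at least $1-3\delta$ all three points are good, and then $\tau^2\le\alpha(x)/\alpha(x')\le\tau^{-2}$.

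Sum the failure probabilities over $w$ and fix the best $x'$. After scaling $\phi$ by one constant, we have $\tau^4\le\alpha(x)\le1$ outside an exceptional set of density at most $3\delta N$ in each slice $w\in[N/8,N/4]$.

*Step 3: averaging over the irrelevant variables.* From now on let $H(\pi,x)=p_\pi(x)$ if $\tau^4\le\alpha(x)\le1$, and let $H(\pi,x)=0$ otherwise. Put $c=3N/16$ and $L=N/32=Kn$. Let $\kappa$ be the probability distribution on the integers in $[c-L,c+L]$ given by
$$\kappa(u)=\frac1Z\Big(1-\frac{(u-c)^2}{L^2}\Big)^D,$$
where $1\le Z\le N$. Extend $\kappa$ by zero elsewhere, and define
$$F(z)=\sum_{w=c-L}^{c+L+n}\kappa(w-|z|)\,H_w(z).$$
All these slices lie in $[N/8,N/4]$. Equivalently, $F(z)$ is the mean of $H(\pi,x)$ when $\pi$ is uniform, $x_\pi=z$, and the other bits of $x$ form a uniform string of weight $u\sim\kappa$. The function $F$ has four properties.

- *It has the right signs.* Each $H_w(z)$, and hence $F(z)$, is nonnegative if $g(z)=1$ and nonpositive otherwise.
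- *It is nearly monotone.* For $z\le z'$, use the same $\pi$ and the same other bits. The two values of $H$ are in the right order unless one input is exceptional, in which case they differ by at most 1. So $F(z)\le F(z')+6\delta N$.
- *It is not too small.* For independent uniform $\pi$ and $x$ in slice $c$, (4) gives $\mathbf E|H|\ge\mathbf E[H^2]\ge\tau^8/(2M)$. The sign of $H$ is determined by $x_\pi$, so some $z$ has $|H_c(z)|\ge\tau^8/(2M)$. As $\kappa(c-|z|)\ge2^{-D}/N$, we get $\|F\|\ge2^{-18D}/(2N)$.
- *It is nearly a polynomial.* Replace each $H_w$ by its approximation from Lemma 14. Replace $\kappa(w-|z|)$ by the polynomial formula for $\kappa$. Since $|w-|z|-c|\le L+n$, the latter change is at most $(3n/L)^D\le\rho^D$. We obtain a polynomial $P$ of degree at most $3D=d$ with $\|F-P\|\le2N\rho^D$.

Let $\eta=2^{-170D}$, which exceeds $6\delta N+4N\rho^D$. Then $P(z)+\eta(|z|+1)$ is monotone and is an $(n+2)\eta$-representation of $g$. By Lemma 13,
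$$\|F\|\le(2^{42D}+1)(n+2)\eta<2^{-18D}/(2N),$$
a contradiction. ■

## 5 A Quadratic Threshold Function of Linear Monotone Degree

Our example is the disjunction of a single term and a halfspace. The halfspace, with random weights modulo a large number and slack variables which absorb the quotient, follows Sherstov [15]. So does the comparison of two residue classes below.

**Proof of Theorem 4:** Let $m$ be large and $d=\lfloor cm\rfloor$. Take the constant $0<c\le1/16$ small enough that
$$\Lambda:=\sum_{i\le2d}\binom{4m}i2^i\le2^{m/1000}.$$
Write $|Q|_1$ for the sum of the absolute coefficients of a multilinear polynomial $Q$. If $Q$ has at most $4m$ variables and degree at most $e\le2d$, Möbius inversion gives
$$\|Q\|\le|Q|_1\le\Lambda\max_{|x|\le e}|Q(x)|.\tag{5}$$

Choose a prime $q\in[2^{m/100},2^{m/50}]$ and random weights $w_1,\dots,w_m\in\{0,\dots,q-1\}$. For each $a\not\equiv0\pmod q$, Hoeffding's inequality shows that, except with probability $e^{-m/8}$, at least $m/4$ indices have $|\cos(\pi aw_i/q)|\le0.8$. Fix weights for which this holds for all such $a$.

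Let $\ell(u)=\sum w_iu_i$, and let $u$ be uniform on $\{0,1\}^m$. The product of $e^{2\pi\mathrm ia\ell(u)/q}$ with any monomial of degree at most $2d\le m/8$ has mean at most $0.8^{m/8}\le q^{-2}$ in absolute value. By Fourier inversion modulo $q$, every $Q$ of degree at most $2d$ and every residue $s$ satisfy
$$\big|\,q\,\mathbf E[Q\,\mathbf 1_{\ell\equiv s}]-\mathbf E[Q]\,\big|\le|Q|_1/q.\tag{6}$$

For $k\in\{0,1\}^{3m}$, let $h(u,k)=1$ iff $\ell(u)+q|k|\ge2mq$. Our function is
$$f(u,k,v)=h(u,k)\vee(v_1\wedge\dots\wedge v_{d+1}).$$
It is monotone, has $O(m)$ variables, and is represented by $(d+1-|v|)(\ell(u)+q|k|-2mq)$.

Suppose a monotone polynomial $P$ of degree at most $d$ represents $f$. By averaging we may assume that $P$ is symmetric in $k$. Define polynomials in $(u,k)$ by $H=P(u,k,\mathbf 1)$ and $G=\sum_{v\ne\mathbf 1}P(u,k,v)$. Every summand of $G$ represents $h$. So (1) and monotonicity in $v$ give
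$$0\le H\le|G|,\qquad G\le2^{d+1}H\le\Lambda H.\tag{7}$$
Scale so that $\|G\|=1$.

We claim that every point of weight at most $d$ lies below a point where $0\le G\le3\Lambda^3/q$. Let $S$ be the set of its $u$-variables which equal 1, and write $u_S=\prod_{i\in S}u_i$.

Expand $G=\sum\gamma_{A,i}\,u_A\binom yi$, where $y=|k|$. By (5), $\sum|\gamma_{A,i}|\binom{3m}i\le\Lambda$. Hence $|G|\le\Lambda$ and $|\partial G/\partial y|\le d\Lambda$ for Boolean $u$ and real $y\in[m,2m]$. For $s\in\{0,-1\}$ put
$$Q_s(u)=u_S\,G\Big(u,\;2m-\frac{\ell(u)-s}q\Big),\qquad I_s=q\,\mathbf E[Q_s\mathbf 1_{\ell\equiv s}].$$
The second argument of $G$ lies in $[m,2m]$. So $Q_s$ has degree at most $2d$, $|Q_s|_1\le\Lambda^2$, and $\|Q_0-Q_{-1}\|\le d\Lambda/q$.

When $\ell(u)\equiv s$, that argument is an integer $y$ with $\ell(u)+qy=2mq+s$. Therefore $I_{-1}\le0\le I_0$, and (6) gives $I_0\le I_0-I_{-1}\le3\Lambda^2/q$. Also by (6),
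$$q\,\mathbf E[u_S\mathbf 1_{\ell\equiv0}]\ge2^{-d}-1/q\ge1/\Lambda.$$
So some point with $u_S=1$ and $|k|\ge m$ has $0\le G\le3\Lambda^3/q$. Symmetry in $k$ proves the claim.

Since $H$ is monotone, the claim and (7) give $0\le H\le3\Lambda^3/q$ at all points of weight at most $d$. By (5), $\|H\|\le3\Lambda^4/q$. Every point with at most $d$ zeros satisfies $h$, so $0\le G\le3\Lambda^5/q$ there by (7). Applying (5) with all variables complemented gives $\|G\|\le3\Lambda^6/q<1$, a contradiction. ■

## 6 Future Work

For monotone DNF of polynomial size which need not be read-once, our bounds are $\Omega(\sqrt{n/\log\log n})$ and $O(\sqrt{n\log n})$. Can overlapping terms attain the upper bound?

The function in Theorem 4 is not given by a small DNF. Can a polynomial-size monotone DNF have constant threshold degree and monotone threshold degree $n^{1/2-o(1)}$?

Theorem 3 concerns exact representation in a feature space fixed in advance. Can an algorithm which chooses its features from the data PAC learn monotone DNF with a monotone score in time $2^{\tilde O(n^{1/3})}$?
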